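# A SHORT PROOF OF KUSHNER'S STOCHASTIC MAXIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short proof of the stochastic maximum principle of Kushner [1, Theorem 3]. The system is an Itô equation on a fixed time interval, with the control in the drift only. The control is measurable over given data σ-algebras, and there are finitely many equality and inequality constraints on expectations. The coefficients have bounded state derivatives, the drift is continuous in the control, and the cost and constraints are differentiable at the optimum in a mean square sense. We keep Kushner's condition that a control value available at time $t$ can be approximated by values available slightly earlier. His conditions of linear independence and strict feasibility are not needed, nor is continuity of any derivative.

Three kinds of proof are in use for such results.

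* One approximates the attainable set by a convex cone, proves a covering property, and separates. Kushner does this through the theory of Neustadt [2]. Bonalli, Lew and Pavone [3] do it in the manner of Pontryagin [4], for smooth systems affine in the control.
* One applies Ekeland's principle [5] to a penalty, expands about each approximate minimizer, and passes to the limit in the adjoint equations; see Yong and Zhou [6, Chapter 3] and Yang [7]. This allows a controlled diffusion, which we do not treat, but it uses continuous derivatives.
* For deterministic systems, Korytowski [8], Dmitruk and Osmolovskii [9], and Blot and Yilmaz [10] (following Michel) reduce to a finite dimensional multiplier rule. For merely differentiable data that rule is itself a substantial result, obtained from Brouwer's theorem together with a separation theorem or a theorem of the alternative; see Halkin [11] and Blot [12].

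Here the multiplier is itself a limit of fixed points. Given a trial multiplier, use each of finitely many variations to the extent that it appears profitable, and take the normalized constraint violation of the resulting trajectory as the new multiplier. No cone, separation theorem, covering lemma or penalized problem is needed. The stochastic part is reduced to one Gronwall estimate, by substituting the expected first order expansion into the state equation. This replaces the three stages of estimates in [1, Theorem 2].

Several ingredients are borrowed. Needle variations come from [4], and the finite intersection argument from Dubovitskii and Milyutin (see [9]). The normalized violation is the multiplier of the penalty proofs of McShane [13] and Ekeland [5], and the response by positive parts is modelled on Nash [14]. The use of Fubini's theorem in Lemma 1 follows [1], where it is credited to a discussion with Fleming. Closest in spirit is Ivanov [15], who applies Kakutani's theorem to the multipliers and directions of a linearized static problem. Our map is built from the nonlinear problem instead, and we have not found this argument in the literature.

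Section 2 formulates the problem, and Section 3 contains the fixed point argument. The linearized equations and the perturbed trajectories are treated in Sections 4 and 5. The maximum principle is proved in Section 6. Section 7 checks that the hypotheses of [1] imply ours.

## 2. Problem Formulation and Mathematical Background

**Notation.** A prime denotes transpose, $a^+=\max(a,0)$, and $e_0=(1,0,\dots,0)'$. The space of square integrable $R^{n+1}$ valued random variables is $L^2$, and $\|v\|^2=E|v|^2$. Limits as $\epsilon\to0$ may be taken along any sequence of positive numbers.

**The Problem.** Let $z=(z_0,\dots,z_n)'$ be a Brownian motion relative to a complete filtration $\mathscr F_t$. The system is

$$dx(t)=f(x(t),u(t),t)\,dt+\sum_i\sigma_i(x(t),t)\,dz_i(t),\qquad 0\le t\le T, \tag{1}$$

with $x(t)=(x_0(t),\dots,x_n(t))'$. Fix $0=t_0<t_1<\dots<t_{k+1}=T$. Given vector valued functions $\tilde q_i,\tilde r_0,\tilde r_T$, put $q_i(v)=E\tilde q_i(v,Ev)$, and define $r_0,r_T$ in the same way. The cost

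$$\varphi_0(x)=E[x_0(T)+h(x(T))]$$

is to be minimized over admissible controls and initial conditions, subject to

$$q_i(x(t_i))\le0\quad(0\le i\le k+1),\qquad r_0(x(0))=0,\qquad r_T(x(T))=0. \tag{2}$$

Let $\hat u$ and $\hat x$ be an optimal control and its trajectory.

**Assumptions.**

(I-1) For each $t$, a σ-algebra $\mathscr B_t\subset\mathscr F_t$ and a nonempty set $\mathscr U_t\subset R^{n_1}$ are given. The $\mathscr B_t$ need not increase. A random variable is *allowed at* $t$ if it is $\mathscr B_t$ measurable with values in $\mathscr U_t$. A control is admissible if it is jointly measurable and $u(t)$ is allowed at $t$ for every $t$. The admissible initial conditions are the $\mathscr B_0$ measurable elements of $L^2$.

(I-2) The functions $f(\xi,\beta,t)$ and $\sigma_i(\xi,t)$ are Borel, and differentiable in $\xi$. For $\beta\in\mathscr U_t$, they are bounded by $K(1+|\xi|)$ and their Jacobians in $\xi$ are bounded by $K$. For each $\xi$ and $t$, the function $f(\xi,\cdot,t)$ is continuous at the points of $\mathscr U_t$.

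(I-3) Say that $v$ is *allowed up to* $s$ if it is allowed at every point of some interval $[s-\delta,s]$, $\delta>0$. If $s>0$ and $v$ is allowed at $s$, then there are $v_\nu$, each allowed up to $s$, with $f(\hat x(s),v_\nu,s)\to f(\hat x(s),v,s)$ in probability.

(I-4) Let $\varphi(v)=E\tilde\varphi(v,Ev)$ be a component of $q_i$, $r_0$ or $r_T$, or the functional $E[v_0+h(v)]$. Let $\hat v$ be the value of $\hat x$ at the corresponding time. Then $\varphi$ is finite and continuous on $L^2$. The gradients $\hat\varphi_x,\hat\varphi_e$ of $\tilde\varphi$ in its two arguments exist at $(\hat v,E\hat v)$ and are square integrable. If $\epsilon\to0$ and $v_\epsilon\to v$ in $L^2$, then

$$\frac{\varphi(\hat v+\epsilon v_\epsilon)-\varphi(\hat v)}{\epsilon}\to E\big[(\hat\varphi_x+E\hat\varphi_e)'v\big]. \tag{3}$$

We write $\hat q_{i,x},\hat q_{i,e},\hat r_{i,x},\hat r_{i,e}$ for the corresponding Jacobians, and $\hat h_x$ for the gradient of $h$ at $\hat x(T)$.

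**Background.** Apart from elementary integration theory and Itô calculus, three standard facts are used.

* A continuous map of a closed Euclidean ball into itself has a fixed point (Brouwer).
* For integrable $\psi$, $\ \epsilon^{-1}\int_{s-\epsilon}^s\psi(t)\,dt\to\psi(s)$ for almost all $s$ (Lebesgue).
* An Itô equation with measurable adapted coefficients, uniformly Lipschitz and of linear growth in the state, has a unique continuous adapted solution for each adapted initial value in $L^2$. It satisfies $E\sup_t|x(t)|^2\le C(1+E|x(0)|^2)$; see [6, Chapter 1].

## 3. A Multiplier Rule

Index the coordinates of $R^d$ by superscripts $0,\dots,d-1$, and let $J$ be a set of indices containing $0$. Call $a\in R^d$ *feasible* if $a^i\le0$ for $i\in J$ and $a^i=0$ for $i\notin J$. Let $\mathscr A$ and $W$ be subsets of $R^d$, and let $\hat a\in\mathscr A$. We make two assumptions.

(II-1) The point $\hat a$ is feasible, $\hat a^0=0$, and no feasible $a\in\mathscr A$ has $a^0<0$.

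(II-2) For any $w_1,\dots,w_m\in W$ there are continuous maps $a_\epsilon:[0,1]^m\to\mathscr A$, defined for all small $\epsilon>0$, such that

$$\frac{a_\epsilon(\lambda_\epsilon)-\hat a}{\epsilon}\to\sum_j\lambda^jw_j\qquad\text{whenever }\epsilon\to0\text{ and }\lambda_\epsilon\to\lambda .$$

Let $S$ be the compact set of unit vectors $\mu$ with $\mu^i\le0$ and $\mu^i\hat a^i=0$ for all $i\in J$.

**Theorem 1.** *Assume (II-1) and (II-2). Then there is a $\mu\in S$ with $\mu'w\le0$ for all $w\in W$.*

**Proof.** The sets $\{\mu\in S:\mu'w\le0\}$ are compact, so it suffices to treat finitely many vectors $w_1,\dots,w_m$.

For $a\in\mathscr A$, let $V$ be obtained from $a+\epsilon^2e_0$ by taking the positive part of each coordinate in $J$. By (II-1), $V\ne0$. Hence $N_\epsilon(a)=-V/|V|$ is a continuous function on $\mathscr A$. Since $V'a=|V|^2-\epsilon^2V^0\ge-\epsilon^2|V|$ and $V'\hat a\le0$, we have

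$$N_\epsilon(a)'(a-\hat a)\le\epsilon^2. \tag{4}$$

Define $\lambda(\mu)\in[0,1]^m$ by $\lambda^j(\mu)=\min\{1,(\mu'w_j)^+\}$. By Brouwer's theorem, the map

$$\mu\mapsto N_\epsilon\big(a_\epsilon(\lambda(\mu))\big)$$

of the closed unit ball has a fixed point $\mu_\epsilon$. It is a unit vector, and its coordinates in $J$ are nonpositive.

Let $\epsilon\to0$ along a sequence on which $\mu_\epsilon$ converges, say to $\mu$. By (II-2), $a_\epsilon(\lambda(\mu_\epsilon))\to\hat a$. So if $\hat a^i<0$, then $\mu_\epsilon^i=0$ for small $\epsilon$. Thus $\mu\in S$. Now take $a=a_\epsilon(\lambda(\mu_\epsilon))$ in (4), divide by $\epsilon$, and use (II-2) again:

$$\sum_j\lambda^j(\mu)\,\mu'w_j\le0 .$$

Every term is nonnegative, and the $j$-th is positive if $\mu'w_j>0$. Hence $\mu'w_j\le0$ for all $j$. Q.E.D.

## 4. The Linearized Equations

Let $\hat f_x$ and $\hat\sigma_{i,x}$ be the Jacobians along $(\hat x,\hat u)$. Define matrix processes by $Y(0)=Z(0)=I$ and

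$$dY=\hat f_xY\,dt+\sum_i\hat\sigma_{i,x}Y\,dz_i,\qquad dZ=-Z\Big(\hat f_x-\sum_i\hat\sigma_{i,x}^2\Big)dt-\sum_iZ\hat\sigma_{i,x}\,dz_i .$$

Itô's formula gives $ZY=I$. So $\Phi(t,s)=Y(t)Z(s)$ is a version of the fundamental matrix of the linearized equation, and it is continuous in $(t,s)$.

For an $\mathscr F_s$ measurable $\zeta\in L^2$, define the *response* to $(s,\zeta)$ by $y(t)=0$ for $t<s$ and $y(t)=\Phi(t,s)\zeta$ for $t\ge s$. It solves

$$y(t)=\zeta\,1_{\{t\ge s\}}+\int_0^t\hat f_xy\,d\tau+\sum_i\int_0^t\hat\sigma_{i,x}y\,dz_i . \tag{5}$$

The moment bound of Section 2 and linearity give

$$\sup_t\|y(t)\|\le C\|\zeta\|. \tag{6}$$

We need one further estimate. Let $x$ solve (1) with an admissible control $u$, and let $X$ be any measurable adapted process with $\sup_t\|X(t)\|<\infty$. The *defect* of $X$ in the equation for $x$ is

$$D(t)=X(t)-x(0)-\int_0^tf(X,u,\tau)\,d\tau-\sum_i\int_0^t\sigma_i(X,\tau)\,dz_i .$$

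Subtract the equation for $x$. The Lipschitz bounds, Schwarz's inequality and the Itô isometry give

$$\|X(t)-x(t)\|^2\le3\|D(t)\|^2+C\int_0^t\|X(\tau)-x(\tau)\|^2d\tau .$$

By Gronwall's inequality, with a new constant depending only on $K$, $n$ and $T$,

$$\|X(t)-x(t)\|^2\le C\|D(t)\|^2+C\int_0^t\|D(\tau)\|^2\,d\tau . \tag{7}$$

## 5. The Perturbed Trajectories

Put

$$g(\beta,t)=f(\hat x(t),\beta,t)-f(\hat x(t),\hat u(t),t),\qquad M=2K\Big(1+\sup_t|\hat x(t)|\Big).$$

Then $EM^2<\infty$, and $|g(\beta,t)|\le M$ for $\beta\in\mathscr U_t$.

**Lemma 1.** *Assume (I-1) and (I-2). There is a null set $\tilde T\subset[0,T]$, containing $t_0,\dots,t_{k+1}$, such that for every $s\notin\tilde T$ and every $v$ allowed up to $s$,*

$$\frac1\epsilon\int_{s-\epsilon}^s|g(v,t)-g(v,s)|\,dt\to0\quad\text{in mean square.} \tag{8}$$

**Proof.** For each rational $c\in R^{n+1}$ and each open ball $B\subset R^{n_1}$ with rational center and radius, put

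$$\psi(t)=\min\Big\{M+|c|,\ \sup_{\beta\in B,\ \beta\text{ rational}}|g(\beta,t)-c|\Big\}.$$

These are countably many measurable processes with bounded paths. By the theorems of Lebesgue and Fubini, there is a null set $\tilde T$ such that, for each $s\notin\tilde T$, w.p.1, $\epsilon^{-1}\int_{s-\epsilon}^s\psi\,dt\to\psi(s)$ for all of them. Add the $t_i$ to $\tilde T$.

Fix $s\notin\tilde T$ and a sample point at which these limits hold. If $B$ contains $v$, then continuity in the control gives $|g(v,t)-c|\le\psi(t)$ on an interval $[s-\delta,s]$. So the upper limit of the average in (8) is at most $2\psi(s)$. By continuity of $g(\cdot,s)$ at $v$, a suitable choice of $B$ and $c$ makes $\psi(s)$ arbitrarily small. Thus the averages tend to zero w.p.1. They are bounded by $2M$ for small $\epsilon$, and (8) follows. Q.E.D.

**The Variations.** A *variation* is a pair $(s,\zeta)$ of one of two kinds:

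* $s=0$, and $\zeta$ is an admissible initial condition;
* $s\notin\tilde T$, and $\zeta=g(v,s)$ for some $v$ allowed up to $s$.

Take variations $(s_j,\zeta_j)$, $j=1,\dots,m$, with responses $y_j$, and write $\zeta_j=g(v_j,s_j)$ when $s_j>0$. For $\lambda\in[0,1]^m$ and $s_j>0$, put

$$I_j=[\,s_j-j\epsilon,\ s_j-j\epsilon+\lambda^j\epsilon\,)\subset[\,s_j-m\epsilon,\ s_j\,).$$

For small $\epsilon$, uniformly in $\lambda$, these intervals are disjoint, even if some $s_j$ coincide, and $v_j$ is allowed throughout $I_j$. Let $u_{\epsilon\lambda}$ equal $v_j$ on $I_j$ and $\hat u$ elsewhere. This control is admissible. Let $x_{\epsilon\lambda}$ be its trajectory from the admissible initial condition $\hat x(0)+\epsilon\sum_{s_j=0}\lambda^j\zeta_j$.

**Theorem 2.** *Assume (I-1) and (I-2), and let $t\in[0,T]$. For each small $\epsilon$, the map $\lambda\mapsto x_{\epsilon\lambda}(t)$ is continuous into $L^2$. If $\epsilon\to0$ and $\lambda_\epsilon\to\lambda$, then*

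$$\frac{x_{\epsilon\lambda_\epsilon}(t)-\hat x(t)}{\epsilon}\to y(t)\equiv\sum_j\lambda^jy_j(t)\quad\text{in }L^2 . \tag{9}$$

**Proof.** The controls $u_{\epsilon\lambda}$ and $u_{\epsilon\kappa}$ differ on a set of times of measure at most $\epsilon\sum_j|\lambda^j-\kappa^j|$. Hence the defect of $X=x_{\epsilon\lambda}$ in the equation for $x_{\epsilon\kappa}$ satisfies

$$|D(t)|\le\epsilon\sum_j|\lambda^j-\kappa^j|\Big(|\zeta_j|+2K\big(1+\sup_\tau|X(\tau)|\big)\Big).$$

Letting $\kappa\to\lambda$ in (7) proves the continuity.

For (9), take $X=\hat x+\epsilon y$ and $x=x_{\epsilon\lambda_\epsilon}$, and write $u=u_{\epsilon\lambda_\epsilon}$. By (1) and (5),

$$\begin{aligned}\frac{D(t)}\epsilon=A(t)&+\int_0^t\Big[\hat f_xy-\frac{f(\hat x+\epsilon y,u,\tau)-f(\hat x,u,\tau)}\epsilon\Big]d\tau\\&+\sum_i\int_0^t\Big[\hat\sigma_{i,x}y-\frac{\sigma_i(\hat x+\epsilon y,\tau)-\sigma_i(\hat x,\tau)}\epsilon\Big]dz_i ,\end{aligned}$$

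where

$$A(t)=\sum_{s_j\le t}\lambda^j\zeta_j-\sum_{s_j=0}\lambda_\epsilon^j\zeta_j-\sum_{s_j>0}\frac1\epsilon\int_{I_j\cap[0,t]}g(v_j,\tau)\,d\tau .$$

The process $y$ does not depend on $\epsilon$, and each bracket is bounded by $2K|y(\tau)|$. For fixed $\tau$ we have $u(\tau)=\hat u(\tau)$ once $\epsilon$ is small, so each bracket tends to zero by the definition of the derivative. By dominated convergence and the Itô isometry, the integrals of the brackets tend to zero in $L^2$, uniformly in $t$.

Next, $|A(t)|\le2\sum_j|\zeta_j|+mM$. For fixed $t$ and small $\epsilon$, the set $I_j\cap[0,t]$ is $I_j$ if $s_j\le t$, and is empty otherwise. By Lemma 1, applied with $m\epsilon$ in place of $\epsilon$,

$$\frac1\epsilon\int_{I_j}g(v_j,\tau)\,d\tau\to\lambda^j\zeta_j\quad\text{in }L^2 .$$

Hence $\|A(t)\|\to0$.

Thus $\|D(t)\|/\epsilon$ is bounded and tends to zero for every $t$. Dividing (7) by $\epsilon^2$ gives (9). Q.E.D.

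## 6. The Maximum Principle

Write $\bar q_i=\hat q_{i,x}+E\hat q_{i,e}$ and $\bar r_i=\hat r_{i,x}+E\hat r_{i,e}$. Given a scalar $\theta$ and vectors $\alpha_0,\dots,\alpha_{k+1},b_0,b_T$, define

$$\begin{aligned}\gamma_0'&=\alpha_0'\bar q_0+b_0'\bar r_0,\qquad\gamma_i'=\alpha_i'\bar q_i\quad(1\le i\le k),\\ \gamma_{k+1}'&=\alpha_{k+1}'\bar q_{k+1}+b_T'\bar r_T+\theta(e_0+\hat h_x)' .\end{aligned}$$

The adjoint process is given by $p(T)=\gamma_{k+1}$ and

$$p'(t)=\sum_{i:\,t_i>t}\gamma_i'\,\Phi(t_i,t),\qquad0\le t<T, \tag{10}$$

where $\Phi$ is the continuous version from Section 4.

**Theorem 3.** *Assume (I-1)–(I-4). There are a scalar $\theta\le0$, vectors $\alpha_i\le0$ and vectors $b_0,b_T$, not all zero, with $\alpha_i^j=0$ whenever $q_i^j(\hat x(t_i))<0$, and there is a null set $\tilde T$, such that the following holds. For every $t\notin\tilde T$, every $u_t$ allowed at $t$, and every admissible initial condition $\delta x(0)$,*

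$$E\,p'(t)\big[f(\hat x(t),u_t,t)-f(\hat x(t),\hat u(t),t)\big]\le0, \tag{11a}$$

$$E\,[p(0)+\gamma_0]'\,\delta x(0)=0 . \tag{11b}$$

*Moreover, w.p.1,*

$$E\big\{p'(t)\big[f(\hat x(t),u_t,t)-f(\hat x(t),\hat u(t),t)\big]\,\big|\,\mathscr B_t\big\}\le0, \tag{12a}$$

$$E\{p(0)+\gamma_0\mid\mathscr B_0\}=0 . \tag{12b}$$

**Proof.** For an admissible trajectory $x$, let $G(x)\in R^d$ list $\varphi_0(x)-\varphi_0(\hat x)$, followed by the components of the left sides in (2). Let $J$ index the cost and the inequality constraints. Let $\mathscr A$ be the range of $G$, and put $\hat a=G(\hat x)$. Then (II-1) is the optimality of $\hat x$.

To each variation $(s,\zeta)$, with response $y$, associate the vector $w\in R^d$ of derivatives (3) of the components of $G$ in the direction $y$. Let $W$ be the set of these vectors. By Theorem 2 and (I-4), condition (II-2) holds with $a_\epsilon(\lambda)=G(x_{\epsilon\lambda})$.

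Theorem 1 now gives a unit vector $\mu=(\theta,\alpha_0,\dots,\alpha_{k+1},b_0,b_T)$ with the stated sign and vanishing properties such that, for every variation,

$$\mu'w=\sum_iE\gamma_i'\,y(t_i)=E\sum_{i:\,t_i\ge s}\gamma_i'\,\Phi(t_i,s)\zeta\le0 .$$

Taking $s=0$ and $\zeta=\pm\delta x(0)$ gives (11b). Taking $s=t\notin\tilde T$ gives $Ep'(t)g(v,t)\le0$ for every $v$ allowed up to $t$.

Let $u_t$ be allowed at $t$, and choose $v_\nu$ as in (I-3). Then $g(v_\nu,t)\to g(u_t,t)$ in probability, and hence in $L^2$, since all are bounded by $M$. By (6) and (10), $|Ep'(t)\zeta|\le C\|\zeta\|$ for $\mathscr F_t$ measurable $\zeta$. This proves (11a).

Let $B\in\mathscr B_t$ be the event on which the left side of (12a) is positive. Apply (11a) to the variable equal to $u_t$ on $B$ and to $\hat u(t)$ elsewhere. It follows that $B$ has probability zero. Finally, (12b) follows from (11b) on taking for $\delta x(0)$ a constant vector times the indicator of an event in $\mathscr B_0$. Q.E.D.

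**Remark.** Formula (10) solves the recursion (27)–(28) of [1]. Our (11) is (26) and (29) there, and our (12) is (30). We have corrected evident misprints: the $\alpha_0$ term of (26b) is missing from (29b) and (30b), the latter has $\alpha_0$ in place of $b_0$, and the two drift terms of (30a) are interchanged.

## 7. Relation to Kushner's Hypotheses

Conditions (I-1) and (I-3) hold under the like numbered conditions of [1], with $\mathscr F_t$ generated by the null sets and by $z(s)$ and $\mathscr B_s$, $s\le t$. We have not used (I-5) of [1], or the linear independence in its (I-4). Two points need comment.

**Continuity in the Control.** The last sentence of (I-2) in [1] is printed with $f(\cdot,\beta,t)$. The proof of Lemma 1 there shows that it is meant to give continuity in the state and the control, uniformly in $t$. This is more than our (I-2) asks.

The theorem would be false with no such condition. Take $n=0$, $T=1$, $\sigma=0$, $h=0$, trivial $\mathscr B_t$, and the single constraint $Ex(0)=0$. Let $\mathscr U_t=\Lambda\cup\{-1\}$, where $\Lambda\subset(0,1)$ has inner measure zero and positive outer measure. Put $f=-1$ if $\beta=t$, and $f=0$ otherwise. Every measurable control has $u(t)\ne t$ almost everywhere, so $\hat u\equiv-1$ is optimal. Then (11b) forces $\theta=-b_0<0$, and (11a) fails with $u_t=t$ at every $t\in\Lambda$.

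**Continuity of the Functionals.** In [1] the integrands $\tilde q_i,\tilde r_i,h$ are differentiable, and hence continuous. The constraint functionals satisfy $|\varphi(v)|\le K_0(1+E|v|^2)$. The limit (3) is displayed for the $q_i$, and is used in the proof there for the $r_i$ and the cost as well. It remains to deduce finiteness and continuity on $L^2$. By uniform integrability, it is enough to show that

$$|\tilde\varphi(\xi,\eta)|\le C(1+|\xi|^2)\quad\text{for }\eta\text{ in a bounded set.} \tag{13}$$

We use the fact that the probability space, which carries a Brownian motion, has events of every probability.

For a constraint, let $|\xi|\ge2$ and $\rho=|\xi|^{-2}$. Let $v$ equal $\xi$ with probability $\rho$, and $\xi^*=(\eta-\rho\xi)/(1-\rho)$ otherwise. Then $Ev=\eta$, while $\xi^*$ and $E|v|^2$ are bounded. So

$$\rho\,\tilde\varphi(\xi,\eta)=\varphi(v)-(1-\rho)\,\tilde\varphi(\xi^*,\eta)$$

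is bounded. This gives (13), the range $|\xi|\le2$ being covered by continuity.

For the cost, note first that (3) makes $v\mapsto Eh(v)$ continuous at $\hat x(T)$: write a small increment $\Delta\neq0$ as $\epsilon v_\epsilon$ with $\epsilon=\|\Delta\|^{1/2}$. Suppose that $|h(\xi_\nu)|/(1+|\xi_\nu|^2)\to\infty$ for some sequence $\xi_\nu$. Let $v_\nu$ equal $\xi_\nu$ on an event of probability $1/|h(\xi_\nu)|$, and $\hat x(T)$ elsewhere. Then $v_\nu\to\hat x(T)$ in $L^2$, but $|Eh(v_\nu)-Eh(\hat x(T))|\to1$. This contradiction proves (13) for $h$.

Thus Theorem 3 contains Theorem 3 of [1]. The closed loop extension sketched in Section 7 of [1] is not considered here.
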